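# CLASSIFICATION VIA OPTIMAL LOSSY CODING AT EQUAL SLOPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum incremental coding length (MICL) criterion of Wright, Ma, Tao, Lin and Shum gives a test sample to the class whose lossy code absorbs it most cheaply. It was proposed as a general principle, for use with the shortest available codes, and was analyzed for a Gaussian coding length. We study the general principle. As stated, with all classes coded to the same *distortion*, it fails: on a problem in $\mathbb R^n$ with Bayes error $1/n$, optimal codes give an error tending to $1-1/n$. If the classes are instead coded at the same *slope* of their rate-distortion curves, it holds on every separable metric space, with no density or dimension assumption. Any nearly optimal codes, designed separately for each class, then reproduce the Bayes posterior at high resolution. The exact increments of a universal code give a strongly universally consistent classifier with nearly minimax rates. Finally, if each class in $\mathbb R^n$ compresses to $R$ nats at a resolution that preserves the label, then $ne^R$ samples are sufficient, and in general necessary, up to a logarithmic factor. Nearest neighbor and kernel votes can need a number exponential in $n$, even when $R=0$.

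**Key words.** Classification, Lossy Data Coding, Rate-Distortion Function, Universal Consistency, Sample Complexity.

## 1. Introduction.

Let $X$ take values in a separable metric space $(\Omega,\rho)$, and let $Y\in\{1,\dots,K\}$ be its label. Write $\pi_j>0$ for the priors, $P_j$ for the class distributions, $P=\sum_j\pi_jP_j$, and $\eta_j(x)=\mathbb P[Y=j\mid X=x]$. The maximum a posteriori (MAP) rule is optimal, and a classifier $\hat y$ is judged by its excess risk
$$\mathcal E(\hat y)\doteq\mathbb E\big[\max_j\eta_j(X)-\eta_{\hat y(X)}(X)\big].\tag{1.1}$$
We assume that $\mathbb E\rho(X,z_0)^2<\infty$ for some $z_0$. This holds for every distribution once $\rho$ is replaced by $\min(\rho,1)$. All lengths are in nats.

**1.1. Issues with Optimal Codes for Singular Classes.** When classes lie on or near sets of different dimensions, their likelihoods are hard to estimate and to compare. Wright et al. [24] proposed to compare lossy coding lengths instead. Their MICL criterion picks the class $j$ whose training set $\mathcal X_j$ minimizes
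$$L_\varepsilon(\mathcal X_j\cup\{x\})-L_\varepsilon(\mathcal X_j)-\ln\pi_j,\tag{1.2}$$
where $L_\varepsilon$ is a coding length at mean squared distortion $\varepsilon^2$. They recommend the shortest possible code, given by the rate-distortion function when the distribution is known. They analyze a log-determinant length suited to Gaussians, and leave general rate-distortion functions open [24, Sections 2.1 and 4].

It is not clear that good compression should give good classification. If all classes share one quantizer, (1.2) is essentially a histogram rule. Optimal codes, however, have different codebooks for different classes, and they discard different information. Their lengths generally diverge as $\varepsilon\to0$, whereas the decision depends on differences of order one. For a general singular distribution, no expansion of the length to that precision is available.

**1.2. Contributions of this Paper.**

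1. *Equal slope works in full generality* (Theorem 3.1). Charge each class its rate plus $\lambda$ times its distortion. The excess logarithmic loss is then at most the redundancy of the codes plus a quantity $b(\lambda)$, and $b(\lambda)\to0$ as $\lambda\to\infty$.
2. *Equal distortion does not* (Theorem 3.3 and Corollary 3.4). We compute its exact bias on unions of subspaces. The bias can reverse every MAP decision.
3. *The codes can be learned* (Theorem 4.1). The increments of one universal coding length give a strongly universally consistent classifier.
4. *The rate determines the sample size* (Theorems 4.2 and 5.1). The sample complexity is $ne^R$ up to a logarithmic factor, even when the support has exponentially large covering numbers.

**1.3. Organization of this Paper.** Section 2 gives the criterion, the algorithm and their relation to earlier work. Section 3 compares equal slope with equal distortion. Section 4 treats finite samples, and Section 5 gives lower bounds. The longer proofs are in the appendices.

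## 2. Basic Ideas and Algorithm.

**2.1. Lossy Coding Length at a Fixed Slope.** Fix $\lambda>0$ and let $k(x,z)=k_\lambda(x,z)\doteq e^{-\lambda\rho(x,z)^2}$. For a probability distribution $Q$ of reproduction points, write $Qk(x)\doteq\int k(x,z)\,Q(dz)$. The Gibbs variational formula says that
$$-\ln Qk(x)=\min_W\Big\{\mathrm{KL}(W\|Q)+\lambda\int\rho(x,z)^2\,W(dz)\Big\},\tag{2.1}$$
with minimizer $W_x(dz)=k(x,z)Q(dz)/Qk(x)$. A random codebook drawn from $Q$ conveys a sample of $W$ in $\mathrm{KL}(W\|Q)$ nats, up to a logarithmic term [18]. Thus (2.1) is the rate plus $\lambda$ times the distortion spent on $x$.

The best average cost for a source $P$ is
$$F_\lambda(P)\doteq\inf_Q\mathbb E_P[-\ln Qk(X)].\tag{2.2}$$
Shannon's rate-distortion function is $R_P(\varepsilon^2)=\sup_{\lambda\ge0}\{F_\lambda(P)-\lambda\varepsilon^2\}$, and the maximizing $\lambda$ is the magnitude of its slope [4, 7].

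Let $\mathcal F_\lambda$ be the convex set of pointwise limits of sequences $Q_lk$. Let $\mathcal Q$ be the set of finitely supported distributions with rational weights on a fixed countable dense subset of $\Omega$. The next lemma is a form of the classical optimality conditions [4, 7].

**LEMMA 2.1.** *There is a function $f=f_{P,\lambda}\in\mathcal F_\lambda$, unique $P$-almost everywhere, with $\mathbb E_P[-\ln f]=F_\lambda(P)$. For every $\varphi\in\mathcal F_\lambda$,*
$$\mathbb E_P[-\ln\varphi]\ge F_\lambda(P)\qquad\text{and}\qquad\mathbb E_P[\varphi/f]\le1.\tag{2.3}$$
*Conversely, $Qk$ is optimal if $\mathbb E_P[k(X,z)/Qk(X)]\le1$ for all $z$. In $\mathbb R^n$, $f=Q^*k$ for a probability distribution $Q^*$. The infimum (2.2) may be restricted to $\mathcal Q$. As a function of $\lambda$, $F_\lambda(P)$ is concave, nondecreasing, and $o(\lambda)$ at infinity.*

**2.2. Minimum Incremental Coding Length at Equal Slope.** Call a measurable length function $\ell$ *admissible at slope $\lambda$* if $e^{-\ell}\le\varphi$ for some $\varphi\in\mathcal F_\lambda$. This is a lossy Kraft inequality (compare [15]). For example, it holds for the codeword length plus $\lambda$ times the squared error of any quantizer with a prefix code.

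**CRITERION 1 (Equal-Slope MICL).** *Let $\ell_j(x)$ be the cost of coding $x$ with the code of class $j$, where all $\ell_j$ are admissible at the same slope. Given estimated priors $\hat\pi_j$, set*
$$\hat y(x)\doteq\arg\min_j\ \ell_j(x)-\ln\hat\pi_j.\tag{2.4}$$

**2.3. The Overall Algorithm.** Fix a prefix-free binary description of the members of $\mathcal Q$, with lengths $|Q|$. Let $w(Q)=4^{-|Q|}$, so that $\sum_Q\sqrt{w(Q)}\le1$. For a data set $\mathcal X=(x_1,\dots,x_m)$, define
$$L_\lambda(\mathcal X)\doteq-\ln\sum_{Q\in\mathcal Q}w(Q)\prod_{i=1}^mQk(x_i).\tag{2.5}$$
This is (2.1) applied to the whole data set with the mixture codebook $\sum_Qw(Q)Q^{\otimes m}$. It includes the cost of describing $Q$.

> **Algorithm 1 (The Equal-Slope MICL Classifier).**
>
> 1. **Input:** $m$ training samples in classes $\mathcal X_1,\dots,\mathcal X_K$, a slope $\lambda$, and a test sample $x$.
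> 2. Set $\hat\pi_j=|\mathcal X_j|/m$.
> 3. Set $\ell_j(x)=L_\lambda(\mathcal X_j\cup\{x\})-L_\lambda(\mathcal X_j)$.
> 4. **Output:** the label (2.4).

Each $e^{-\ell_j}$ is an average of functions $Qk$, so $\ell_j$ is admissible.

**2.4. Relationship to Existing Classifiers.** Classification by lossless compression is surveyed in [13]. On the lossy side, Oehler and Gray [20] build the Bayes risk into the distortion measure. Gauss mixture vector quantization [1] designs one codebook per class and selects the smallest Lagrangian cost, so it is a practical precedent for Criterion 1. Fixed-slope coding is itself standard [25]. We know of no earlier Bayes optimality theorem for separately optimized lossy codes on general distributions. The local MICL rule of [24] converges to MAP for nonsingular classes, but its coding terms vanish in that limit, and the neighbor counts make the decision.

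The functions $Qk$ are in general a misspecified model of each class, and misspecification can make description length classifiers inconsistent [10]. Our argument avoids this by applying (2.3) to the *unlabeled* distribution $P$, which the algorithm never codes.

Universally consistent classifiers on separable metric spaces are known [11, 12]. They vote within a partition shared by all classes. The $k$-nearest neighbor ($k$-NN) rule can be inconsistent in this generality [6]. Its rates adapt to intrinsic dimension [17], but Section 5 shows that they do not adapt to the coding rate.

## 3. Analysis of MICL with Optimal Codes.

An example shows what is at stake. In $\mathbb R^n$, let $\delta_0$ be the point mass at the origin and $U$ the uniform distribution on $[0,1]^n$. Take equal priors and
$$P_1=(1-\tfrac1n)\delta_0+\tfrac1nU,\qquad P_2=\tfrac1n\delta_0+(1-\tfrac1n)U.\tag{3.1}$$
MAP gives the origin to class 1 and everything else to class 2, with error $1/n$. We will see that equal slope recovers this rule, while equal distortion produces its opposite.

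**3.1. Equal Slope and Relationship to MAP.** Write $f_j=f_{P_j,\lambda}$ and $f=f_{P,\lambda}$. Define
$$b(\lambda)\doteq I(X;Y)-\Big[F_\lambda(P)-\sum_j\pi_jF_\lambda(P_j)\Big].\tag{3.2}$$
The bracket is the saving from coding the classes separately. It is an exact rate-distortion counterpart of the rate reduction of [27].

We measure the quality of $\ell_j$ on its own class only, by its *redundancy* $r_j$ or its *deficiency* $\Delta_j$:
$$r_j\doteq\mathbb E_{P_j}[\ell_j]-F_\lambda(P_j),\qquad\Delta_j\doteq\mathbb E_{P_j}\big[(1-e^{-\ell_j}/f_j)_+^2\big].$$

**THEOREM 3.1 (Compression Implies Classification).** *Let $\ell_1,\dots,\ell_K$ be admissible at slope $\lambda$, and let $\hat y$ be the rule (2.4).*

*(a) Suppose that $\hat\pi_j=\pi_j$ and all $r_j$ are finite. Let $\hat\eta_j\propto\pi_je^{-\ell_j}$ be normalized to sum to one. Then*
$$\tfrac12\mathcal E(\hat y)^2\le\mathbb E\,\mathrm{KL}\big(\eta(X)\,\|\,\hat\eta(X)\big)\le b(\lambda)+\sum_j\pi_jr_j.\tag{3.3}$$

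*(b) In general,*
$$\mathcal E(\hat y)\le\sum_j\mathbb E_P\Big|\frac{\hat\pi_je^{-\ell_j}}f-\eta_j\Big|\le\sqrt{2b(\lambda)}+2\Big(\sum_j\pi_j\Delta_j\Big)^{1/2}+\sum_j|\hat\pi_j-\pi_j|.\tag{3.4}$$

*(c) We have $b(\lambda)\ge0$, and $b(\lambda)\to0$ as $\lambda\to\infty$. If $Q$ attains (2.2) for the unlabeled source $P$, and $Z\sim W_X$ is the resulting reproduction, then $b(\lambda)\le I(X;Y\mid Z)$.*

Thus $b(\lambda)$ is at most the label information destroyed by compressing $X$ without its label. Taking $\ell_j=-\ln f_j$ in (3.4) gives
$$f_{P_j,\lambda}/f_{P,\lambda}\longrightarrow dP_j/dP\quad\text{in }L^1(P)\text{ as }\lambda\to\infty.\tag{3.5}$$
This is a differentiation theorem for measures on any separable metric space. The classical one, based on ratios of masses of balls, already fails in Hilbert space [22].

The inequality $b\ge0$ is the Lagrangian form of Gray's bound on the conditional rate-distortion function [9]. Wang and Gündüz [23] show that Gray's bound is asymptotically tight for classes with densities and finite differential entropies. Part (c) needs neither assumption.

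The theorem applies to arbitrary compressors. Suppose class $j$ has a block code that maps $(x_1,\dots,x_N)$ to a word $\mathbf z\in\Omega^N$ from a countable set, with $\sum_{\mathbf z}e^{-\mathrm{len}(\mathbf z)}\le1$. Let $M(\mathbf z)\propto e^{-\mathrm{len}(\mathbf z)}$ be a probability distribution, and put
$$L(x_1,\dots,x_t)=-\ln\sum_{\mathbf z}M(\mathbf z)\prod_{i\le t}k(x_i,z_i).$$
Given $N-1$ training samples of class $j$, average the increments over prefixes, as in [2]:
$$\ell_j(x)=\frac1N\sum_{t=0}^{N-1}\big[L(x_1,\dots,x_t,x)-L(x_1,\dots,x_t)\big].$$

**COROLLARY 3.2 (Arbitrary Block Codes).** *Suppose that the code of each class $j$ satisfies $\frac1N\mathbb E_{P_j}[\mathrm{len}(\mathbf Z)+\lambda\sum_i\rho(X_i,Z_i)^2]\le F_\lambda(P_j)+r$. Then, with the true priors, $\mathbb E\,\mathcal E(\hat y)\le\sqrt{2(b(\lambda)+r)}$.*

*Proof.* Each increment has the form $-\ln Q_tk(x)$, so $\ell_j$ is admissible by the arithmetic-geometric mean inequality. For $X\sim P_j$, the expectation of $\ell_j(X)$ telescopes to $\frac1N\mathbb EL(X_1,\dots,X_N)$. Keeping only the encoder's word in the sum defining $L$ bounds this by $F_\lambda(P_j)+r$. Apply (3.3) and Jensen's inequality. □

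**3.2. Equal Distortion and the Dimension Reward.** Now let $\Omega=\mathbb R^n$. At distortion $\varepsilon^2$, class $j$ operates at its own slope $\lambda_j$, the maximizer of $F_\lambda(P_j)-\lambda\varepsilon^2$. If $R_{P_j}(\varepsilon^2)=0$, we take $\lambda_j=0$ and $f_{P_j,0}\equiv1$. With optimal codes, (1.2) becomes
$$\delta L^\infty_\varepsilon(x,j)\doteq-\ln f_{P_j,\lambda_j}(x)-\lambda_j\varepsilon^2-\ln\pi_j.\tag{3.6}$$
The first two terms form the tilted information of [16]. Proposition 3.5 below confirms that they are the limit of actual increments.

Let $V_1,\dots,V_A$ be distinct affine subspaces. Let $\mu$ be the sum of their Lebesgue measures, a point carrying unit mass. Let $d(x)$ be the smallest dimension of a $V_a$ containing $x$.

**THEOREM 3.3 (Asymptotic Equal-Distortion MICL).** *Suppose each $P_j$ has a density $p_j$ with respect to $\mu$, and mean dimension $\bar d_j\doteq\mathbb E_{P_j}d(X)>0$. As $\varepsilon\to0$, in $P$-probability,*
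$$(2\pi\varepsilon^2)^{-d(x)/2}\,e^{-\delta L_\varepsilon^\infty(x,j)}\longrightarrow\pi_jp_j(x)\cdot e^{\bar d_j/2}\,\bar d_j^{\,-d(x)/2}.\tag{3.7}$$

MAP maximizes $\pi_jp_j(x)$. The factor $e^{\bar d_j/2}$ is the counterpart of the dimension reward found in [24]. The last factor couples the class to the test sample. The two factors are harmless if all $\bar d_j$ agree, or if every class has a single dimension, as a Gaussian does. Otherwise they can be decisive.

**COROLLARY 3.4 (Failure of Equal Distortion).** *Consider the rule that minimizes (3.6).*

*(a) In example (3.1) with $n\ge5$, its error tends to $1-1/n$ as $\varepsilon\to0$.*

*(b) Let $n\ge10$, $\pi_1<\pi_2$, $P_1=\delta_0$ and $P_2=\frac1n\delta_0+(1-\frac1n)\mathcal N(0,I_n)$. The Bayes error is at most $1/n$, but the rule has error at least $\pi_1$ for every $\varepsilon>0$.*

Part (b) shows that tuning $\varepsilon$ cannot repair the criterion. To connect part (a) with finite samples, consider the fixed-distortion version of (2.5),
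$$\widetilde L_\varepsilon(\mathcal X)\doteq\sup_{\lambda\ge0}\{L_\lambda(\mathcal X)-\lambda|\mathcal X|\varepsilon^2\}.$$

**PROPOSITION 3.5.** *If $R_{P_j}(\varepsilon^2)>0$, then $\lambda_j$ is unique. Suppose also that $P_j$ has compact support, and let $\mathcal X_m$ consist of $m$ independent samples from it. Then, almost surely, for every $x$ in the support,*
$$\widetilde L_\varepsilon(\mathcal X_m\cup\{x\})-\widetilde L_\varepsilon(\mathcal X_m)\longrightarrow-\ln f_{P_j,\lambda_j}(x)-\lambda_j\varepsilon^2.$$

## 4. Learning the Codes from Samples.

**4.1. Universal Consistency and Rates.** Let $r^{(m)}(P_j)\doteq\frac1m\mathbb EL_\lambda(\mathcal X_m)-F_\lambda(P_j)$ be the redundancy of (2.5) on $m$ samples from $P_j$.

**THEOREM 4.1 (Consistency of Algorithm 1).**

*(a) If class $j$ has $m_j\ge1$ samples, its increments satisfy $\mathbb E\Delta_j\le4r^{(m_j)}(P_j)$. For fixed $\lambda$, $\Delta_j\to0$ almost surely as $m_j\to\infty$.*

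*(b) Run Algorithm 1 on the odd-numbered samples, and choose $\lambda\in\{1,\dots,m\}$ to minimize the error on the even-numbered samples. Then $\mathcal E(\hat y)\to0$ almost surely.*

*(c) Let $\Omega=\mathbb R^n$, and describe $Q$ by listing its rational atoms and weights in binary. Suppose $P$ is supported on a compact set $\mathcal M\subset[0,1]^n$ that can be covered by $C_0h^{-d}$ balls of radius $h$, for all $h\le1$. Suppose each $\sqrt{\eta_j}$ is $\beta$-Hölder on $\mathcal M$ with constant $C_0$, where $0<\beta\le1$. Then Algorithm 1 with $\lambda=m^{2/(2\beta+d)}$ and $m\ge3$ has*
$$\mathbb E\,\mathcal E(\hat y)\le Cm^{-\beta/(2\beta+d)}(\ln m)^C,\qquad C=C(n,K,C_0,\beta,d).$$

With the truncated metric, part (b) covers every distribution on every separable metric space. The exponent in part (c) is minimax already for the uniform distribution on a $d$-dimensional cube [26]. The class distributions themselves may be arbitrarily rough.

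**4.2. High-Dimensional Data.** Noisy data have enormous covering numbers, but an optimal code can ignore weak noise directions altogether. One may therefore hope for a sample size that depends on the rate instead.

Let $\Omega=\mathbb R^n$ and $f_j=Q_j^*k$. Draw $X\sim P_j$, and draw $Z\sim W_X$ using $Q_j^*$. The number of nats spent on this pair is
$$\imath_j\doteq\ln\frac{k(X,Z)}{f_j(X)}.$$
Its mean is $R_{P_j}(D_j)$, where $D_j=\mathbb E\|X-Z\|^2$. For some $R\ge0$, $B>0$ and $0<\gamma<1$, assume that
$$\mathbb P[\imath_j>R]\le\gamma^2\quad\text{and}\quad\mathbb E_{P_j}\|X\|^2\le B\quad\text{for all }j.\tag{4.1}$$
Since $\mathbb Ee^{-\imath_j}=1$, the positive part of $\imath_j$ has mean at most $R_{P_j}(D_j)+1$. The first condition therefore always holds with $R=\max_j(R_{P_j}(D_j)+1)/\gamma^2$.

Here we code the test sample with a codebook computed from the training data of the class. Let $\alpha=\gamma^2e^{-R}/2$ and $Q_0=\mathcal N(0,s^2I)$, where $s^2=(4B+\gamma^2/\lambda)/n$. From the samples $x_1,\dots,x_m$ of class $j$, form
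$$Q_t(dz)=\Big(1-\alpha+\alpha\frac{k(x_t,z)}{Q_{t-1}k(x_t)}\Big)Q_{t-1}(dz),\qquad\ell_j=-\ln\Big(\frac1m\sum_{t=1}^mQ_{t-1}k\Big).\tag{4.2}$$
The update is Newton's predictive recursion [19], also known as Soft-Bayes [21]. Our analysis starts from the telescoping argument of [21].

**THEOREM 4.2 (Sample Size from Coding Rate).** *Assume (4.1), and suppose that each class has*
$$m\ge\frac{n\,e^R}{\gamma^4}\ln\Big(1+\frac{4\lambda B}{\gamma^2}\Big)$$
*samples. Then Criterion 1, with the lengths (4.2) and the true priors, satisfies*
$$\mathbb E\,\mathcal E(\hat y)\le\sqrt{2b(\lambda)}+7\gamma.$$

Estimating the priors adds only the last term of (3.4). The distortion cost $\lambda D_j$ may be of order $n$, yet it does not appear in the exponent. No manifold or noise model is assumed.

## 5. Lower Bounds and Comparison with k-NN.

Both factors in $ne^R$ are needed, by any method.

**THEOREM 5.1 (Matching Lower Bound).** *Let $n\ge2$, $\lambda=\frac12$ and $R=\ln M$ for an integer $M\ge1$. Take any learning rule that uses $m\le10^{-7}ne^R$ samples per class. There is a problem in $\mathbb R^n$ with two equally likely classes, satisfying*
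$$b(\lambda)=0,\qquad\imath_j\le R\ \text{almost surely},\qquad\mathbb E_{P_j}\|X\|^2\le n+100M^2+10^4,$$
*on which the expected excess risk of the rule is at least $2/5$.*

For fixed accuracy, Theorems 4.2 and 5.1 differ on this family by a factor $O(\ln(ne^R))$.

Call a classifier a *distance vote* if it takes a weighted majority of the training labels, with nonnegative weights determined by the distances from the test sample to the training samples. Tied votes are settled by a fair coin. This includes $k$-NN for every $k$, and radial kernel votes for every bandwidth.

**PROPOSITION 5.2.** *Let $\xi$ be uniform on $\{\pm1\}^{n-1}$, and let $s$ be a fixed positive integer. Put $X=(0,\xi)$ in class 1 and $X=(2\sqrt s,\xi)$ in class 2, with $\pi_1=2/3$. At $\lambda=\frac12$, we have $\imath_1=\imath_2=0$. Moreover, $b(\frac12)$ does not depend on $n$, and it tends to zero as $s\to\infty$. Every distance vote with $e^{o(n)}$ samples has excess risk at least $\frac16-o(1)$.*

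Once $s$ is a large constant, Theorem 4.2 reaches one percent error on this problem with $O(n\ln n)$ samples.

## 6. Discussion.

Optimal lossy compression of each class by itself suffices for optimal classification, provided that all classes pay the same price for distortion. A common distortion budget sets different prices, and on classes of mixed dimension the difference can overwhelm the likelihood ratio. With a common price, the rate of the classes also controls how many samples are needed.

These results concern information and sample size. We claim no efficient way to evaluate (2.5) or (4.2) in high dimension, and no optimal dependence on $\gamma$ in Theorem 4.2. Our counterexamples concern the general criterion of [24] with optimal codes, and do not contradict its theorems on the log-determinant length. Corollary 3.2 indicates how to use practical compressors: the price of a suboptimal code is bounded in terms of its redundancy.

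## Appendix A. Proofs of Lemma 2.1 and Theorem 3.1.

*Proof of Lemma 2.1.* Suppose $Q_lk\to\varphi$ pointwise, and let $0<t<1$. Since $\ln k(\cdot,z_0)$ is integrable, dominated convergence gives
$$\lim_l\mathbb E\big[-\ln\big(((1-t)Q_l+t\delta_{z_0})k\big)\big]\le\mathbb E[-\ln\varphi]-\ln(1-t).$$
Letting $t\to0$ proves the first part of (2.3). Every $Q$ is a weak limit of members of $\mathcal Q$. Taking $t$ rational and $z_0$ in the dense set, we see that the infimum may be restricted to $\mathcal Q$.

The functions $Qk$ are bounded and uniformly Lipschitz. By separability, a minimizing sequence has a pointwise convergent subsequence. Its limit $f$ is optimal by Fatou's lemma, and it is unique $P$-almost everywhere by strict convexity of $-\ln$.

Convexity of $\mathcal F_\lambda$ gives $\mathbb E\ln(1-t+t\varphi/f)\le0$. Dividing by $t$ and letting $t\downarrow0$ proves the second part of (2.3), by monotone convergence. Conversely, the stated condition on $Q$ implies $\mathbb E\ln(Q'k/Qk)\le\ln\mathbb E[Q'k/Qk]\le0$ for all $Q'$.

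In $\mathbb R^n$, a vaguely convergent subsequence gives $f=Q^*k$ for a subprobability measure $Q^*$. Its mass is one, since normalizing it would otherwise lower the cost.

Concavity and monotonicity in $\lambda$ follow from (2.1). Finally, the uniform distribution on $z_1,\dots,z_N$ gives
$$F_\lambda(P)\le\ln N+\lambda\,\mathbb E\min_{i\le N}\rho(X,z_i)^2.\tag{A.1}$$
Along a dense sequence the expectation tends to zero, so $F_\lambda=o(\lambda)$. □

*Proof of Theorem 3.1.* If $\hat y$ maximizes some scores $v_j$, then
$$\max_j\eta_j-\eta_{\hat y}\le\sum_j|v_j-\eta_j|.\tag{A.2}$$

*Part (a).* The function $S=\sum_j\pi_je^{-\ell_j}$ is bounded above by a member of $\mathcal F_\lambda$. This is where the common slope is used. Hence $\mathbb E[-\ln S]\ge F_\lambda(P)$. Since $-\ln\hat\eta_Y=\ell_Y-\ln\pi_Y+\ln S$,
$$\mathbb E[-\ln\hat\eta_Y(X)]\le\sum_j\pi_j\big(F_\lambda(P_j)+r_j\big)+H(Y)-F_\lambda(P).$$
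Subtracting $H(Y|X)$ gives the right inequality of (3.3). The left one follows from (A.2) and Pinsker's inequality. The choice $\ell_j=-\ln f_j$ shows that $b\ge0$.

*Part (b).* The first inequality is (A.2). Put $u_j=\pi_je^{-\ell_j}/f$. By (2.3), $\mathbb E_P[e^{-\ell_j}/f]\le1$. So replacing $\hat\pi_j$ by $\pi_j$ costs at most $\sum_j|\hat\pi_j-\pi_j|$, and $\mathbb E_P\sum_j(u_j-\eta_j)\le0$. Therefore
$$\mathbb E_P\sum_j|u_j-\eta_j|\le2\,\mathbb E_P\sum_j(\eta_j-u_j)_+=2\,\mathbb E\Big(1-\frac{u_Y(X)}{\eta_Y(X)}\Big)_+.$$
Factor $u_Y/\eta_Y=vv'$, where $v=e^{-\ell_Y}/f_Y$ and $v'=\pi_Yf_Y/(\eta_Yf)$. Then
$$(1-vv')_+\le(1-v)_++(1-v')_+.$$
By Cauchy–Schwarz, $\mathbb E(1-v)_+\le(\sum_j\pi_j\Delta_j)^{1/2}$.

Next, $\mathbb E[-\ln v']=b(\lambda)$ by (3.2), and $\mathbb Ev'\le1$ by (2.3). Thus $v'$ is the density of a subprobability measure with respect to the law of $(X,Y)$. Place its missing mass on an extra point. Pinsker's inequality then gives $\mathbb E(1-v')_+\le\sqrt{b/2}$, which proves (3.4).

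*Part (c).* Choose $Q$ with $\mathbb E_P[-\ln Qk]\le F_\lambda(P)+\zeta$. Given $(X,Y)$, draw $Z\sim W_X$. Let $g$ be a measurable map from $\Omega$ to the probability simplex with $\mathbb E[-\ln g_Y(Z)]<\infty$.

Split the codebook $Q$ among the classes by setting $q_j=\int g_j\,dQ>0$ and $Q_j=g_jQ/q_j$. By Jensen's inequality,
$$-\ln Q_jk(x)\le-\ln Qk(x)-\int\ln g_j\,dW_x+\ln q_j.$$
Average this at $(x,j)=(X,Y)$, and use $\sum_j\pi_j\ln q_j\le-H(Y)$. Together with (2.1), this gives
$$b(\lambda)\le\zeta+\mathbb E[-\ln g_Y(Z)]-H(Y|X),\qquad\mathbb E\rho(X,Z)^2\le\frac{F_\lambda(P)+\zeta}\lambda.\tag{A.3}$$
If $\zeta=0$, the choice $g_j(z)=\mathbb P[Y=j\mid Z=z]$ gives $b\le I(X;Y|Z)$.

Now let $g$ be Lipschitz and bounded away from zero, and take $\zeta=1/\lambda$. Since $F_\lambda=o(\lambda)$, (A.3) yields
$$\limsup_{\lambda\to\infty}b(\lambda)\le\mathbb E[-\ln g_Y(X)]-H(Y|X).$$
Lipschitz functions are dense in $L^1(P)$. By projecting onto the simplex, we can approximate $\eta$ by Lipschitz maps $\tilde g$ into the simplex. Take $g=(1-t)\tilde g+t/K$ and let $\tilde g\to\eta$. The limit of the right side is at most $-\ln(1-t)$, and $t>0$ is arbitrary. □

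## Appendix B. Proofs for Equal Distortion.

*Proof of Theorem 3.3.*

*Optimal lengths.* Let $G_a$ be a standard Gaussian on $V_a$, with density $\phi_a$, and let $d_a=\dim V_a$. For $\lambda>\frac12$, let $Q$ be the concentric Gaussian on $V_a$ with variance $1-1/(2\lambda)$ per coordinate. Then $Qk=(\pi/\lambda)^{d_a/2}\phi_a$ on $V_a$. For every $z\in\mathbb R^n$,
$$\mathbb E_{G_a}\frac{k(X,z)}{Qk(X)}=(\lambda/\pi)^{d_a/2}\int_{V_a}k(x,z)\,dx\le1,$$
so $Q$ is optimal.

Apply (3.5) to the problem with equally likely classes $P_1,\dots,P_K,G_1,\dots,G_A$. On the points whose smallest containing subspace is $V_a$, divide the conclusion for $P_j$ by that for $G_a$. The Lebesgue measures of the subspaces are mutually singular, so the limit is $p_j/\phi_a$. Hence
$$(\lambda/\pi)^{d(x)/2}f_{P_j,\lambda}(x)\to p_j(x)\quad\text{in }P\text{-probability}.\tag{B.1}$$

*Growth of the cost.* Write $f_\lambda=f_{P_j,\lambda}$ and $F_\lambda=F_\lambda(P_j)$, and fix $c>1$. Since $k_{c\lambda}\le k_\lambda$, (2.3) gives $\mathbb E_{P_j}[f_{c\lambda}/f_\lambda]\le1$. The function $c^{-n/2}k_\lambda(\cdot,z)$ is a Gaussian average of functions $k_{c\lambda}(\cdot,z')$. So (2.3) also gives $\mathbb E_{P_j}[f_\lambda/f_{c\lambda}]\le c^{n/2}$. Thus $\ln(f_\lambda/f_{c\lambda})$ is uniformly integrable under $P_j$, and (B.1) implies
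$$F_{c\lambda}-F_\lambda\to\tfrac12\bar d_j\ln c.\tag{B.2}$$

*Slopes.* By (B.2), $F_\lambda\to\infty$. Hence $F_{\lambda_j}\ge R_{P_j}(\varepsilon^2)\to\infty$ as $\varepsilon\to0$, and so $\lambda_j\to\infty$. Maximality of $\lambda_j$ gives
$$\frac{F_{c\lambda_j}-F_{\lambda_j}}{c-1}\le\lambda_j\varepsilon^2\le\frac{F_{\lambda_j}-F_{\lambda_j/c}}{1-1/c}.$$
Apply (B.2), and then let $c\downarrow1$. We obtain $\lambda_j\varepsilon^2\to\bar d_j/2$. Substituting this and (B.1) into (3.6) proves (3.7). □

*Proof of Corollary 3.4.* (a) Here $\bar d_1=1$ and $\bar d_2=n-1$. The ratio of the limit (3.7) for class 2 to that for class 1 is
$$\frac{e^{(n-2)/2}}{n-1}>1\ \text{ at the origin},\qquad\Big(\frac e{n-1}\Big)^{(n-2)/2}<1\ \text{ elsewhere on the cube}.$$
Both decisions are opposite to those of MAP.

(b) Since $\lambda_1=0$, we have $\delta L^\infty_\varepsilon(0,1)=-\ln\pi_1$. If $\lambda_2=0$, class 2 wins at the origin by its prior.

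Suppose $\lambda_2>0$, and let $G=\mathcal N(0,I_n)$. For $\lambda\le\frac12$, Lemma 2.1 shows that $\delta_0$ is optimal for $G$, so $F_\lambda(G)=n\lambda$. For $\lambda\ge\frac12$, the computation above gives $F_\lambda(G)=\frac n2\ln(2e\lambda)$. Costs are nonnegative, and we may mix an optimal codebook for $G$ equally with $\delta_0$. Hence
$$0\le F_\lambda(P_2)-(1-\tfrac1n)F_\lambda(G)\le\ln2.$$
For $\lambda\le\frac12$, the codebook $\delta_0$ attains the lower bound. So $F_\lambda(P_2)$ is linear there, and $\lambda_2\ge\frac12$. It follows that
$$\lambda_2\varepsilon^2\ge F_{2\lambda_2}(P_2)-F_{\lambda_2}(P_2)\ge\tfrac{n-3}2\ln2.$$
Taking $\varphi=k(\cdot,0)$ in (2.3) gives $f_{P_2,\lambda_2}(0)\ge1/n$. Since $2^{(n-3)/2}\ge n$ for $n\ge10$, class 2 again wins at the origin. Thus all of class 1 is misclassified. □

*Proof of Proposition 3.5.* We drop the class index from $P_j$.

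*Uniqueness.* A maximizer exists because $F_\lambda$ is continuous and $o(\lambda)$. Suppose that $F_s=R_P(\varepsilon^2)+s\varepsilon^2$ on an interval, and let $Q^*$ be optimal at an interior point. The concave function $\psi(s)=\mathbb E[-\ln Q^*k_s]$ lies above this affine function and touches it at that point. The two therefore agree on the interval.

Now $s\mapsto-\ln Q^*k_s(x)$ is strictly concave unless $\|x-z\|$ is $Q^*$-almost surely constant. In that case it is proportional to $s$. So $\psi$ is proportional to $s$, which contradicts $R_P(\varepsilon^2)>0$.

*Increments at converging slopes.* Work on the almost sure event that the empirical distributions $\hat P_m$ converge weakly to $P$. Let $s_m\to\lambda>0$. Let $\mathcal C$ be a vaguely closed, hence compact, set of subprobability measures. For $t>0$, the map $(Q,s,x)\mapsto\ln(Qk_s(x)+t)$ is continuous. Therefore
$$\limsup_m\sup_{Q\in\mathcal C}\int\ln Qk_{s_m}\,d\hat P_m\le\inf_{t>0}\max_{Q\in\mathcal C}\int\ln(Qk_\lambda+t)\,dP=\max_{Q\in\mathcal C}\int\ln Qk_\lambda\,dP,$$
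where the equality follows from compactness and monotonicity in $t$. For each fixed $Q\in\mathcal Q$, the empirical integral converges to $\int\ln Qk_\lambda\,dP$. Taking for $\mathcal C$ all subprobability measures gives $L_{s_m}(\mathcal X_m)/m\to F_\lambda$.

Next fix $x$ in the support, and take $\mathcal C=\{Q:|Qk_\lambda(x)-f_{P,\lambda}(x)|\ge\zeta\}$. By continuity, all optimal $Qk_\lambda$ agree on the support. The maximum over $\mathcal C$ is therefore strictly below $-F_\lambda$, and the share of $\mathcal C$ in the sum (2.5) tends to zero. Since $k_{s_m}\to k_\lambda$ uniformly,
$$\ell^{s_m}(x)\doteq L_{s_m}(\mathcal X_m\cup\{x\})-L_{s_m}(\mathcal X_m)\to-\ln f_{P,\lambda}(x).$$

*Conclusion.* After division by $m$, the concave functions maximized in $\widetilde L_\varepsilon(\mathcal X_m)$ and $\widetilde L_\varepsilon(\mathcal X_m\cup\{x\})$ converge pointwise to $F_\lambda-\lambda\varepsilon^2$. Their maximizers $s_m$ and $s_m'$ thus exist for large $m$, and both converge to $\lambda_j$. The increment of $\widetilde L_\varepsilon$ lies between $\ell^{s_m}(x)-s_m\varepsilon^2$ and $\ell^{s'_m}(x)-s'_m\varepsilon^2$. Both have the stated limit. □

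## Appendix C. Proof of Theorem 4.1.

*Part (a).* We use the resolvability argument of [3, 28]. As in [14], convexity of the model takes the place of correct specification.

Fix a class with $m$ samples and optimal function $f$. Define
$$\Lambda(Q)=\prod_i\frac{Qk(x_i)}{f(x_i)},\qquad S=\sum_Qw(Q)\Lambda(Q),\qquad p(Q)=\frac{w(Q)\Lambda(Q)}S,\qquad a(Q)=\mathbb E\sqrt{Qk/f}.$$
The increment satisfies $e^{-\ell}=\sum_Qp(Q)Qk$. The function $(1-u)_+^2$ is convex and at most $4(1-\sqrt u)^2$. Since $\mathbb E[Qk/f]\le1$, it follows that
$$\Delta\le8\sum_Qp(Q)(1-a(Q)).$$

The variable $T=\sum_Q\sqrt{w(Q)\Lambda(Q)}\,a(Q)^{-m}$ has mean $\sum_Q\sqrt{w(Q)}\le1$. Using $\sqrt p\ge p$, Jensen's inequality and $-\ln a\ge1-a$, we obtain
$$\ln T\ge\tfrac12\ln S+m\sum_Qp(Q)(1-a(Q))\ge\tfrac12\ln S+\tfrac m8\Delta.\tag{C.1}$$
We have $\mathbb E\ln T\le0$ and $\mathbb E[-\ln S]=mr^{(m)}$. Hence $\mathbb E\Delta\le4r^{(m)}$.

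By Markov's inequality and Borel–Cantelli, $T\le m^2$ eventually, almost surely. Also $S\ge w(Q)\Lambda(Q)$ for each $Q\in\mathcal Q$. The strong law and Lemma 2.1 then give $\liminf m^{-1}\ln S\ge0$. By (C.1), $\Delta\to0$ almost surely.

*Part (b).* By part (a) and (3.4), almost surely $\limsup_m\mathcal E\le\sqrt{2b(\lambda)}$ for each fixed integer $\lambda$. By Hoeffding's inequality, the probability that one of the $m$ validation errors differs from the corresponding risk by more than $t$ is at most $2me^{-2\lfloor m/2\rfloor t^2}$. This is summable in $m$. So the selected rule has $\limsup_m\mathcal E\le\inf_{\lambda\in\mathbb N}\sqrt{2b(\lambda)}=0$.

*Part (c).* Let $h=\lambda^{-1/2}$, and cover $\mathcal M$ by $N\le C_0h^{-d}\le C_0m$ balls of radius $h$. We write $\lesssim$ for inequality up to a factor $C(\ln m)^C$.

*Lost information.* Let $\bar z$ be a measurably chosen nearest point of $\mathcal M$ to $z$. Then $\|x-\bar z\|\le2\|x-z\|$ for $x\in\mathcal M$. Take $g(z)=(1-\frac1m)\eta(\bar z)+\frac1{Km}$.

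For probability vectors with $p\le Vq$, one has $\mathrm{KL}(p\|q)\le(2+\ln V)\sum_j(\sqrt{p_j}-\sqrt{q_j})^2$; see [5]. With $V=Km$, this gives
$$\mathrm{KL}(\eta(x)\|g(z))\lesssim\|x-z\|^{2\beta}+1/m.$$
By (A.1), $F_\lambda(P)\le1+\ln N$. So (A.3) with $\zeta=0$ gives $b(\lambda)\lesssim h^{2\beta}+1/m$.

*Redundancy.* Let $\nu$ be uniform on the $N$ centers, so that $\nu k\ge1/(eN)$ on $\mathcal M$. Put $G=(1-\frac1m)Q_j^*+\frac1m\nu$ and $\zeta=1/(emN)$. We approximate $G$ by moment matching [8], in three steps.

1. Take the grid cubes of side $h$ that come within distance $h\sqrt{\ln(3/\zeta)}$ of $\mathcal M$. Their number is $\lesssim N$. Move all mass outside these cubes to one point just outside their union. This changes $Gk$ on $\mathcal M$ by at most $\zeta/3$.
2. The function $k(x,\cdot)$ is entire, with $|k(x,z+iy)|\le e^{\|y\|^2/h^2}$. By Cauchy's estimates, on each cube it is within $C_n2^{-q}$ of a polynomial of degree $q$, uniformly in $x$. By Carathéodory's theorem, the mass in each cube can be replaced by at most $(q+1)^n$ atoms in that cube with the same moments up to degree $q$. For some $q=O(\ln m)$, this changes $Gk$ by at most $\zeta/3$.
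3. Round the atoms and weights to $O(\ln m)$ bits each, keeping total mass one. This changes $Gk$ by at most $\zeta/3$.

We obtain $Q\in\mathcal Q$ with $|Q|\lesssim N$ and $Qk\ge Gk-\zeta\ge(1-\frac1m)f_j$ on $\mathcal M$. Keeping only this term in (2.5) gives $m_jr^{(m_j)}(P_j)\lesssim N$.

By part (a) and the bound $\Delta_j\le1$, we have $\mathbb E[\Delta_j\mid m_j]\lesssim N/(m_j+1)$. For binomial $m_j$, we have $\mathbb E[\pi_j/(m_j+1)]\le1/m$ and $\mathbb E\sum_j|\hat\pi_j-\pi_j|\le\sqrt{K/m}$. So (3.4) gives
$$\mathbb E\,\mathcal E(\hat y)\lesssim h^\beta+\sqrt{h^{-d}/m}=2m^{-\beta/(2\beta+d)}.\qquad\square$$

## Appendix D. Proof of Theorem 4.2.

Fix a class and drop its index. We show that $\mathbb E\Delta\le12\gamma^2$. The theorem then follows from (3.4), because $2\sqrt{12}<7$.

*A smoothed optimal codebook.* The function $z\mapsto\mathbb E[k(X,z)/f(X)]$ is at most one, and its $Q^*$-integral is one. Hence $Z$ has law $Q^*$. Also $\lambda\mathbb E\|X-Z\|^2\le F_\lambda\le\lambda B$, so $\mathbb E\|Z\|^2\le4B$.

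Let $v=\gamma^2/(\lambda n)$ and $G=Q^**\mathcal N(0,vI)$. Since $ns^2=4B+nv$, convexity of relative entropy gives
$$\mathrm{KL}(G\|Q_0)\le\frac n2\ln\frac{s^2}v+\frac{\mathbb E\|Z\|^2+nv}{2s^2}-\frac n2\le A\doteq\frac n2\ln\Big(1+\frac{4\lambda B}{\gamma^2}\Big).$$

*Telescoping.* Put $\varphi_t=Q_{t-1}k$. Then
$$\frac{dQ_m}{dQ_0}(z)=\prod_{t=1}^m\Big(1-\alpha+\alpha\frac{k(x_t,z)}{\varphi_t(x_t)}\Big),\qquad\int\ln\frac{dQ_m}{dQ_0}\,dG\le\mathrm{KL}(G\|Q_0).$$
For $\xi\sim\mathcal N(0,vI)$, we have $\mathbb E\ln k(x,z+\xi)=\ln k(x,z)-\gamma^2$. The function $u\mapsto\ln(1-\alpha+\alpha e^u)$ is convex. By Jensen's inequality,
$$\sum_{t=1}^m\int\ln\Big(1-\alpha+\alpha e^{-\gamma^2}\frac{k(x_t,z)}{\varphi_t(x_t)}\Big)Q^*(dz)\le A.\tag{D.1}$$

*Truncation at rate $R$.* Let $u_t=f/\varphi_t$, $e^{\imath(x,z)}=k(x,z)/f(x)$ and $\tau(x)=\mathbb P[\imath>R\mid X=x]$. Define
$$y_t(x,z)=e^{-\gamma^2}\min(u_t(x),3)\,e^{\imath(x,z)}\,\mathbf 1\{\imath(x,z)\le R\}\le e^{-\gamma^2}\frac{k(x,z)}{\varphi_t(x)}.$$
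Since $\int e^{\imath(x,z)}Q^*(dz)=1$, we have
$$\int y_t\,dQ^*\ge\min(u_t(x),3)-3\gamma^2-3\tau(x),\qquad\int(y_t-1)^2\,dQ^*\le9e^R+1\le10e^R.$$
Since $\alpha\le\frac12$, we have $\ln(1+\alpha(y-1))\ge\alpha(y-1)-\alpha^2(y-1)^2$ for all $y\ge0$.

Insert these bounds into (D.1) and take expectations. The sample $x_t$ is independent of $\varphi_t$, so it may be replaced by a fresh sample $X$. Using $\mathbb E\tau(X)\le\gamma^2$ and the choices of $\alpha$ and $m$,
$$\frac1m\sum_t\mathbb E[\min(u_t(X),3)-1]\le\frac A{\alpha m}+10\alpha e^R+6\gamma^2\le12\gamma^2.\tag{D.2}$$

*Deficiency.* By (2.3), $\mathbb E[1/u_t(X)-1]\le0$. For all $u>0$,
$$\min(u,3)+\frac1u-2\ge\Big(1-\frac1u\Big)_+^2,$$
because the left side equals $(u-1)^2/u$ for $u\le3$ and exceeds one for $u\ge3$. Combining these facts with (D.2) gives
$$\frac1m\sum_t\mathbb E\big[(1-\varphi_t/f)_+^2\big]\le12\gamma^2.$$
Since $e^{-\ell}=\frac1m\sum_t\varphi_t$, convexity yields $\mathbb E\Delta\le12\gamma^2$. □

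## Appendix E. Proofs of the Lower Bounds.

*Proof of Theorem 5.1.* Let $n'=n-1$, and use the labels $Y=\pm1$. For $\theta_1,\dots,\theta_M\in\mathbb R^{n'}$, let
$$X=(10J,\,Y\theta_J)+\mathcal N(0,I_n),\qquad J\text{ uniform on }\{1,\dots,M\}.$$
The classes and their mixture all have the form $G*\mathcal N(0,I_n)$ with $G$ finitely supported. For such a source with density $p$, we have $Gk_{1/2}=(2\pi)^{n/2}p$. Hence $\mathbb E[k(X,z)/Gk(X)]=1$ for all $z$, and $G$ is optimal.

Thus $F_{1/2}$ is the differential entropy minus $\frac n2\ln2\pi$, which gives $b(\frac12)=0$. For each class, $G$ is uniform on $M$ points, which gives $\imath_j\le\ln M$.

Draw the $\theta_l$ independently from $\mathcal N(0,\frac{100}{n'}I)$. Reveal $J$ for every sample, which can only help the learner. Let $t$ be the number of training samples that share the index $J$ of the test sample, so that $\mathbb Et=2m/M$. Given the training data, $\theta_J$ has a law $\mathcal N(\hat\theta,vI)$, and
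$$\mathbb E\|\hat\theta\|^2\le n'\Big(\frac{100}{n'}\Big)^2\mathbb Et=\frac{2\cdot10^4m}{Mn'}\le4\cdot10^{-3}.$$
Given also $Y$, the last $n'$ coordinates of the test sample have law $\mathcal N(Y\hat\theta,(1+v)I)$. Let $\Phi$ be the standard normal distribution function. The average error of any rule is at least
$$\mathbb E\Phi(-\|\hat\theta\|)\ge\frac12-\frac{\mathbb E\|\hat\theta\|}{\sqrt{2\pi}}\ge0.47.$$

If the $\theta_l$ are known, one can recover $J$ by rounding the first coordinate, and then test the sign of the inner product with $\theta_J$. The average Bayes error is therefore at most
$$2\Phi(-5)+\tfrac12\mathbb Ee^{-\|\theta_1\|^2/2}=2\Phi(-5)+\tfrac12(1+100/n')^{-n'/2}\le0.05.$$
So the average excess risk is at least $0.42$. By Markov's inequality, the event $\frac1M\sum_l\|\theta_l\|^2>10^4$ has probability at most $0.01$. Some choice of the $\theta_l$ outside this event has expected excess risk at least $0.41$, and it satisfies the moment bound. □

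*Proof of Proposition 5.2.* Let $S$ be any two-point or constant real variable independent of $\xi$, with optimal codebook $Q_S$ at $\lambda=\frac12$. For each noise coordinate and each real $z$,
$$\mathbb E\big[e^{-(\xi_i-z)^2/2}\big]/e^{-1/2}=e^{-z^2/2}\cosh z\le1.$$
By Lemma 2.1, $Q_S\times\delta_0$ is optimal for $(S,\xi)$, and the noise adds $(n-1)/2$ to $F_{1/2}$.

Each class therefore has a one-point optimal codebook, so $\imath_j=0$. Moreover, $b(\frac12)$ equals its value for the first coordinate alone. By rescaling, this is the value of $b(2s)$ for two classes at the points $0$ and $1$. It tends to zero by Theorem 3.1(c).

Now fix a test sample $x$ of class 2. For the training samples $(x_i,y_i)$,
$$T_i\doteq\tfrac14\|x_i-x\|^2=H_i+s\,\mathbf 1\{y_i=1\},$$
where the $H_i$ are independent $\mathrm{Binomial}(n-1,\frac12)$ variables, independent of the labels. With $e^{o(n)}$ samples, Hoeffding's inequality gives $\max_i|T_i-n/2|=o(n)$ with probability tending to one.

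Given all the $T_i$, the labels are independent, and the odds in favor of $y_i=1$ are
$$2\binom{n-1}{T_i-s}\Big/\binom{n-1}{T_i}.$$
On the event above, these odds tend to 2 uniformly in $i$. By comparison with independent fair labels, the vote then selects class 1 with probability at least $\frac12$. Class 2 has prior $\frac13$ and the Bayes error is zero, so the excess risk is at least $\frac16-o(1)$. □
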